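# How many values of the penalty parameter are needed to determine feasibility?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schnabel's feasibility algorithm minimizes a weighted sum of $m$ constraints over a polyhedron, for increasing values of a parameter $p$. We determine how many minimizations are needed with the exponential weighting function. The polyhedron is bounded, the constraints are bounded by 1, and the system is feasible or infeasible by a margin of at least $\delta=e^{-L}$. The rule for choosing $p$ sees only the constraint values at earlier minimizers, and must keep $p\le K/\varepsilon$ on a system that is feasible with margin $\varepsilon$.

For fixed $m\ge2$ and $K\ge 2\ln m$, the optimal number is $\Theta(L)$ for nonconvex constraints and $(1+o(1))L/\ln L$ for convex constraints. It is $\Theta(\ln L)$ for convex polynomial systems of fixed size and degree, and $\Theta(\log^*(1/\delta))$ for linear systems of fixed size. One simple rule attains all three convex bounds. If multipliers may be chosen too, the optimal number for convex constraints is $\Theta(\min\{\sqrt{mL},\,L/\ln L\})$, uniformly for $2\ln m\le K\le L$.

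## 1. Introduction

The problem considered in this paper is:

$$\text{Given } D=\{x\in R^n:\ell_j(x)\le0,\ j=1,\dots,k\},\ \text{ is there an } x\in D \text{ with } c_i(x)\le0,\ i=1,\dots,m\,?\tag{1.1}$$

The $\ell_j$ are linear. Schnabel [14] answers (1.1) by solving

$$\min_{x\in D}\ \phi(x,p)=\frac1p\sum_{i=1}^m w(p\,c_i(x))\tag{1.2}$$

for increasing values of $p$. His weighting functions $w$ are twice continuously differentiable and bounded below, with $w(0)=0$, $w'>0$ and $w''>0$. His implementation uses $w(y)=e^y-1$, and so do we unless stated otherwise. He shows that $p=(\ln m)/\varepsilon$ then suffices for a system that is feasible with margin $\varepsilon$.

The margin is unknown, and a needlessly large $p$ makes (1.2) badly behaved. Schnabel therefore extrapolates from the optimal values of (1.2), and multiplies $p$ by a factor between 2 and 10. In the worst case this takes order $L=\ln(1/\delta)$ minimizations for margins of size $\delta$, although he observed very few in his tests. We ask how far any rule can reduce this number without making $p$ needlessly large.

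The answers are given below, for fixed $m$ and $K$ as $\delta\to0$. They concern the rules of Definition 2.1, which see only the constraint values at earlier minimizers and keep $p\le K/\varepsilon$ on feasible systems. The symbol $\log^*z$ denotes the number of times $\ln$ must be applied to bring $z$ to at most 1.

| Constraints $c_i$ | Optimal number of minimizations | Theorems |
|---|---|---|
| continuous (or smooth), possibly nonconvex | $\Theta(L)$ | 4.6 |
| convex | $(1+o(1))L/\ln L$ | 3.1, 4.3 |
| convex polynomials, with fixed bounds $n\ge2$, $k\ge3$, $d\ge2$ on size and degree | $\Theta(\ln L)$ | 3.2, 4.3 |
| linear, with a fixed bound $k\ge2$ | $\Theta(\log^*(1/\delta))$ | 3.3, 4.4 |

The constants do not depend on the coefficients. The constant in the last row must grow at least exponentially with $k$ (Theorem 4.5).

We know of no earlier lower bound for this question, and of no uniform upper bound below the $O(L)$ given by geometric increase. Adaptive penalty and smoothing rules are studied in [4, 11]. The lower bounds in [8, 13] concern how sharply curved a smoothing must be, rather than how many must be minimized. Cominetti and San Martín [5] prove exponential convergence of the trajectory of a fixed linear program, with constants depending on the data. The closest analyses are those of Newton's method applied to an optimal value function [2, 6, 12]. In particular, Radzik [12] obtains bounds of log/loglog form in fractional combinatorial optimization, and our proof of Theorem 3.1 is of the same kind.

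Section 2 defines the rules and gives the new one. Section 3 bounds its number of steps, and Section 4 shows that no rule does essentially better. Section 5 treats multipliers, and Section 6 lists what remains open. We first fix the class of systems.

**Definition 1.1.** Let $m\ge2$, $L\ge2$ and $\delta=e^{-L}$. A *system* consists of a nonempty bounded polyhedron $D$ and a continuous map $c:D\to[-1,1]^m$ whose *margin*

$$\varepsilon=-\min_{x\in D}\max_i c_i(x)$$

satisfies $|\varepsilon|\ge\delta$. It is feasible exactly when $\varepsilon>0$. It is *convex* or *linear* if every $c_i$ is convex or affine, respectively.

## 2. Rules for choosing the parameter

One minimization with $p=2(\ln m)/\delta$ decides every system, and a rule that reads the coefficients could compute $\varepsilon$ by other means. The next definition excludes both shortcuts.

**Definition 2.1.** Fix $K\ge2\ln m$. A *solve* at $p>0$ finds a global minimizer $x$ of (1.2) and returns the *answer* $y=c(x)$.

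A *rule* for a class of systems knows the class, including $m$ and $\delta$. From the previous answers, it either chooses the next $p$ or stops and declares the system feasible or infeasible. The declaration must be correct, whichever minimizers are returned. The rule is *safe* if it uses only $p\le K/\varepsilon$ on each feasible system in the class.

We omit Schnabel's preliminary solve at $p=0$. In Section 5 we also allow *weighted solves*, which minimize $\sum_i\mu_ie^{pc_i(x)}$ for a positive vector $\mu$ chosen by the rule. We normalize $\mu$ to lie in the probability simplex $\Delta$. An ordinary solve has uniform $\mu$.

For an answer $y$, and for $\nu\in\Delta$, define

$$\lambda_i=\frac{\mu_ie^{py_i}}{\sum_j\mu_je^{py_j}},\qquad g=-\lambda\cdot y,\qquad G(\nu)=\max_{x\in D}\,(-\nu\cdot c(x)),\qquad H(\nu)=-\sum_i\nu_i\ln\nu_i .$$

For a convex system the minimax theorem gives $\varepsilon=\min_\Delta G$. The following standard facts show that each solve bounds the margin from above.

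**Lemma 2.2.** For a convex system, $g=G(\lambda)\ge\varepsilon$. For an ordinary solve, also

$$p\,(\max_iy_i+g)\le\ln m,\tag{2.1}$$

$$H(\lambda)-H(\nu)\ge p\,(g-G(\nu))\quad\text{for all }\nu\in\Delta.\tag{2.2}$$

*Proof.* Let $x$ be the minimizer and $x'\in D$. For $0\le\theta\le1$, convexity gives $c(x+\theta(x'-x))\le y+\theta(c(x')-y)$. Hence $\sum_i\mu_i\exp(p[y_i+\theta(c_i(x')-y_i)])$ is smallest at $\theta=0$. Differentiating gives $\lambda\cdot c(x')\ge\lambda\cdot y$, so $g=G(\lambda)$.

For uniform $\mu$,

$$H(\lambda)-pg=\ln\sum_ie^{py_i}=\max_{\nu\in\Delta}\,[H(\nu)+p\,\nu\cdot y].$$

Taking $\nu$ to be a vertex gives (2.1). Using $\nu\cdot y\ge-G(\nu)$ gives (2.2). ∎

The new rule uses $g$ in place of the unknown margin.

**Algorithm 2.3** (for convex systems).

1. Set $\gamma:=1$.
2. Solve at $p=K/\gamma$, and compute $y$ and $g$.
3. If $\max_iy_i\le0$, stop (feasible point found). If $g<0$, stop (infeasible). Otherwise set $\gamma:=\max\{g,\delta\}$ and return to step 2.

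Both stopping tests are correct. Since $\gamma\ge\varepsilon$ throughout, the rule is safe. It also keeps $p\le K/\delta$ on infeasible systems.

## 3. Termination properties of the new rule

Call a solve *inconclusive* if neither test stops the algorithm. Since $-\max_iy_i\le\varepsilon\le g$, inequality (2.1) shows that an inconclusive solve has

$$p\,\max\{g,|\varepsilon|\}\le\ln m\le K/2.\tag{3.1}$$

The next $p$ is therefore at least twice as large, and the algorithm terminates.

Number the inconclusive solves $1,\dots,T$, so that there are $T+1$ solves in all. For $t<T$, (3.1) gives $p_{t+1}<K/\delta$, and hence

$$p_{t+1}=\frac K{g_t},\qquad g_{t+1}\le\frac{g_t}2,\qquad J_t:=\frac{p_{t+1}}{p_t}=\frac K{p_tg_t}\ge2,\qquad\prod_{t<T}J_t\le\frac1\delta.\tag{3.2}$$

The first bound comes from the fact that a small ratio $J_t$ uses up entropy.

**Theorem 3.1.** On every convex system, $(T-1)^{T-1}\le1/\delta$ if $T\ge2$. Thus Algorithm 2.3 uses at most $(1+o(1))L/\ln L$ solves, uniformly in $m$ and $K$.

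*Proof.* By (2.2) and (3.2),

$$H(\lambda_t)-H(\lambda_{t+1})\ge p_t(g_t-g_{t+1})\ge\frac K{2J_t}\qquad(t<T).$$

Since $0\le H\le\ln m\le K/2$, we have $\sum_{t<T}1/J_t\le1$. The arithmetic-geometric mean inequality gives $\prod_{t<T}J_t\ge(T-1)^{T-1}$. Now use (3.2). ∎

For systems of fixed size we use two published facts. A single point counts as an interval.

- **(F1)** A set defined by a first-order formula in polynomial inequalities is semialgebraic. A semialgebraic function $(0,1]\to R$ is $O(\eta^{-C})$ as $\eta\to0$, for some $C$. See [3].
- **(F2)** Consider a family of subsets of $R$, or of real functions on $(0,\infty)$, defined by one first-order formula in $+,\times,<,\exp$ with real parameters. There is a number $C$, independent of the parameters, such that each set is a union of at most $C$ intervals, and each function is monotone on each interval of a partition into at most $C$ intervals. This follows from Wilkie's theorem [16] and cell decomposition [7].

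The next proof shows that, for polynomial constraints, only boundedly many of the numbers $\log J_t$ can have the same order of magnitude.

**Theorem 3.2.** On convex polynomial systems with at most $n$ variables, at most $k$ constraints $\ell_j$, and degree at most $d$, Algorithm 2.3 uses at most $C(m,n,k,d)\ln L$ solves.

*Proof.* The constants $C_i$ below depend only on $m,n,k,d$. For $0<\eta\le1$, let $E(\eta)$ be the set of $\gamma>0$ for which there is a $\lambda\in\Delta$ such that

$$G(\lambda)\le\gamma,\qquad\|\lambda-\nu\|_1\ge\eta\ \text{ for all }\nu\in\Delta\text{ with }G(\nu)\le\gamma/2.$$

By (F2), $E(\eta)$ is a union of at most $C_1$ intervals.

Suppose $[a,b]\subseteq E(\eta)$. The vectors $\lambda$ belonging to those of $b,b/2,b/4,\dots$ that lie in $[a,b]$ are at mutual distance at least $\eta$. So $b/a$ is bounded in terms of $m$ and $\eta$.

Let $Q(\eta)\ge1$ be the supremum of these ratios over all coefficient vectors with $D$ nonempty and bounded. The function $Q$ is finite, nonincreasing and semialgebraic. By (F1), $Q(\eta)\le(2/\eta)^{C_2}$.

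Choose $C_3\ge1$ such that $|H(\lambda)-H(\nu)|\le C_3\|\lambda-\nu\|_1^{1/2}$ on $\Delta$. If $t<T$ and $G(\nu)\le g_t/2$, then (2.2) gives $H(\lambda_t)-H(\nu)\ge1/(2J_t)$. Therefore

$$g_t\in E\big((2C_3J_t)^{-2}\big).$$

Put $t<T$ in group $i\ge0$ if $2^i\le\log_2J_t<2^{i+1}$. The numbers $\log_2g_t$ from group $i$ then lie in at most $C_1$ intervals, each of length at most $C_42^i$. They are at least $2^i$ apart, because $g_s/g_t=p_{t+1}/p_{s+1}\ge J_t$ for $s<t$. So each group has at most $C_1(C_4+1)$ members. Since $J_t\le1/\delta$, only $O(\ln L)$ groups are nonempty. ∎

For linear constraints, as long as the minimizer stays on one face of $D$, some scaled constraint value must be exponentiated every few steps.

**Theorem 3.3.** On linear systems with at most $k$ constraints $\ell_j$, Algorithm 2.3 uses at most $C(m,k)\log^*(1/\delta)$ solves.

*Proof.* Since $D$ is bounded, $n\le k$. The answer $y(p)$ is unique by strict convexity. Put $X_i(p)=-p\,y_i(p)$, and let $I(p)$ be the set of $j$ such that $\ell_j$ vanishes at every minimizer. By (F2), $(0,\infty)$ splits into at most $C_1(m,k)$ intervals on which $I$ is constant and every $X_i$ is monotone. Fix one such interval.

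Let $p_s$ and $p_t$ lie in it, with $s<t\le T$. The minimizers at $p_s$ form a convex set, so one of them, $x$, has active set exactly $I(p_s)$. Let $x'$ be a minimizer at $p_t$. Then $x+\theta(x'-x)\in D$ for small $\theta$ of either sign. By Lemma 2.2, $x$ minimizes the affine function $\lambda_s\cdot c$ on $D$. That function is therefore constant on this line, which gives

$$\sum_i\lambda_{s,i}X_i(p_t)=p_tg_s.\tag{3.3}$$

Let $b=\lceil\log_2m\rceil+1$ and take $t=s+b$. By (3.2), $p_tg_s\ge2^{b-1}K\ge m$, so some term in (3.3) is at least 1. Solve $s$ is inconclusive, so $\sum_je^{p_sy_j(p_s)}>1$ and $\lambda_{s,i}\le e^{-X_i(p_s)}$. Thus, for some $i$,

$$X_i(p_{s+b})\ge e^{X_i(p_s)}.\tag{3.4}$$

Take every $b$-th inconclusive solve in the interval, and charge each consecutive pair to an index $i$ satisfying (3.4). A charged $X_i$ must be nondecreasing on the interval, since $e^X>X$. After $j$ charges its value is at least the $(j-1)$-fold exponential of 0.

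But $X_i(p_t)\le p_t\le(\ln m)/\delta$. Hence each $i$ is charged at most $\log^*((\ln m)/\delta)+2$ times. Summing over $i$ and over the intervals completes the proof. ∎

## 4. Lower bounds for all safe rules

The examples in this section share one idea. As long as the answers are consistent with a large margin, a safe rule cannot use a large $p$. Examples given with two constraints extend to any $m$ by adding constraints identically equal to $-1$.

**Lemma 4.1.** Put $\gamma_0=1$. Suppose a class contains the system $S_0$ with $c\equiv(-1,\dots,-1)$, systems $S_j$ with margin at least $\gamma_j>0$ for $1\le j\le T$, and an infeasible system $S_\infty$. Suppose that for $1\le t\le T$, every solve with $p\le K/\gamma_{t-1}$ has a common answer on $S_t,\dots,S_T,S_\infty$. Then every safe rule needs more than $T$ solves in the worst case.

*Proof.* Assume inductively that the first $t-1$ answers are common to $S_{t-1},\dots,S_T,S_\infty$, where $t\le T+1$. The rule cannot stop, since $S_{t-1}$ is feasible and $S_\infty$ is not. Its next $p$ is also used on $S_{t-1}$, so $p\le K/\gamma_{t-1}$. If $t\le T$, return the common answer and continue. ∎

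The next lemma, and Theorems 4.3 and 4.5, hold for *every* weighting function $w$. Fix $\kappa=\kappa(w)\in(0,1/2]$ with $3w'(2\kappa)<5w'(-2\kappa)$.

**Lemma 4.2.** Let $h$ be continuous and concave on $[0,1/2]$, with $h(0)=0$ and slopes in $[1/4,1/2]$. For $1\le j\le T$, let $a_j+s_ju$ be a supporting line of $h$ at $u_j$, with $a_j>0$ and $s_j\in[1/4,1/2]$. Suppose

$$u_1\le\kappa/K,\qquad u_{j+1}\le\kappa a_j/(2K)\ \ (j<T),\qquad\eta:=a_T/2\ge\delta.\tag{4.1}$$

Let $S(s)$ be the convex system on $\{(u,r):u\ge0,\ r\ge0,\ u+r\le1/2\}$ given by

$$c_1=u-v,\qquad c_2=-u-v,\qquad v=h(u+r)-sr-\eta.$$

Then $S_j=S(s_j)$ and $S_\infty=S(1/2)$ satisfy the hypotheses of Lemma 4.1, with $\gamma_j=a_j/2$.

*Proof.* We have $a_j\le h(u_j)\le u_j/2$, so (4.1) makes both $u_j$ and $a_j$ decreasing. Also $\eta\le u_T/4\le1/8$, so $|v|\le1/4$ and $|c_i|\le1$.

For fixed $u$, both the objective and $\max_ic_i$ are minimized by making $v$ as large as possible. Write this largest value as $h_s(u)-\eta$. Then $h_{1/2}=h$, while $h_{s_j}$ equals $a_j+s_ju$ on $[0,u_j]$ and equals $h$ on $[u_j,1/2]$.

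The function $u-h_s(u)$ is increasing, so the margin of $S(s)$ is $h_s(0)-\eta$. This is $a_j-\eta\ge a_j/2$ for $S_j$, and $-\eta$ for $S_\infty$.

Now let $p\le K/\gamma_{t-1}$, so that $pu_t\le\kappa$. In each of $S_t,\dots,S_T,S_\infty$, the optimal $v$ satisfies $|v|\le u_t/2$ for $u\le u_t$. Hence $|pc_i|\le2\kappa$ there, and the one-sided derivatives of the objective with respect to $u$ satisfy

$$(1-h_s')\,w'(pc_1)-(1+h_s')\,w'(pc_2)\le\tfrac34w'(2\kappa)-\tfrac54w'(-2\kappa)<0.$$

So the minimum occurs at some $u\ge u_t$, where all these functions $h_s$ coincide. ∎

When $h$ is piecewise linear, we can make $v$ a variable subject to

$$-1/4\le v\le h(u+r)-sr-\eta.\tag{4.2}$$

This gives linear systems with the same margins and answers.

**Theorem 4.3.** Let $w$ be any weighting function.

(a) Every safe rule for linear systems of unrestricted size, and hence every safe rule for convex systems, needs at least $\lfloor L/\ln(8KL/\kappa)\rfloor$ solves.

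(b) Every safe rule for convex quadratic systems with $n=2$ and $k=3$ needs at least $\lfloor\log_2(L/\ln(8K/\kappa))\rfloor$ solves.

*Proof.* In each part let $T+1$ be the stated number. One solve is always needed, so assume $T\ge1$.

(a) Take $\theta=\kappa/(8KT)$, $u_j=\theta^j$ and

$$h(u)=\frac u4+\frac1{4T}\sum_{j=1}^T\min\{u,u_j\}.$$

The linear piece to the right of $u_j$ has intercept $a_j\ge u_j/(4T)$. Also $\eta\ge\theta^{T+1}\ge\delta$. So (4.1) holds.

(b) Take $h(u)=u/2-u^2/4$, $\theta=\kappa/(8K)$ and $u_j=\theta^{2^j-1}$. The tangent at $u_j$ has intercept $a_j=u_j^2/4$, and $u_{j+1}=\theta u_j^2$. Also $\eta\ge\theta^{2^{T+1}}\ge\delta$. So (4.1) holds. ∎

The iterated logarithm in Theorem 3.3 already appears in one variable.

**Theorem 4.4.** With $w(y)=e^y-1$, every safe rule for linear systems on $D=[0,1]$ needs at least $\log^*(1/\delta)-\log^*(8K)$ solves.

*Proof.* Put $\gamma_0=1$ and $\gamma_t=\frac13e^{-2K/\gamma_{t-1}}$. Let $T$ be the last index with $\gamma_T\ge\delta$. Let $S_\infty$ have $c\equiv(\delta,-1)$, and for $1\le j\le T$ let $S_j$ have

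$$c(x)=(1-x)(\delta,-1)-x\gamma_j(1,1).$$

The margin of $S_j$ is $\gamma_j$.

If $p\le K/\gamma_{t-1}$ and $t\le j\le T$, then $\delta\le\gamma_j\le e^{-2p}/3$. The derivative of the objective at $x=0$ is

$$(1-\gamma_j)e^{-p}-(\gamma_j+\delta)e^{p\delta}\ge\tfrac23e^{-p}-2\gamma_je^p\ge0.$$

So the answer is $(\delta,-1)$, and Lemma 4.1 shows that $T+1$ solves are needed.

Finally $8K/\gamma_t\le\exp(8K/\gamma_{t-1})$, since $24K\le e^{6K}$. Therefore

$$\log^*(1/\delta)\le\log^*(8K/\gamma_{T+1})\le T+1+\log^*(8K).\qquad∎$$

Theorem 4.3(a) spends one linear constraint for each solve that it forces. We now force $2^q$ solves with $O(q)$ constraints. The device of turning a min-max recursion into linear inequalities is taken from Allamigeon, Benchimol, Gaubert and Joswig [1]. We need a different recursion, one that produces a staircase whose flat parts are all longer than its total rise.

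**Theorem 4.5.** Let $w$ be any weighting function, $q\ge1$, $B=\max\{2^{6q+3},8K/\kappa\}$ and $L\ge2\cdot6^q\ln B$. Every safe rule for linear systems with $k\le18q+11$ needs at least $2^q$ solves. In particular, the constant in Theorem 3.3 is at least $2^{\Omega(k)}$.

*Proof.* A *circuit* has two real inputs. Each gate takes the minimum or maximum of two earlier values, after adding a constant to each. On inputs $(\alpha,\beta)$, the output is nondecreasing in both and has the form $\alpha+\Phi(\beta-\alpha)$. We say that the circuit computes $\Phi$.

*The staircase.* Put $M=2^q$ and $\Phi_0(\tau)=\min\{\max\{\tau,0\},1\}$. For $i<q$, with $\Lambda=3^iM$, define

$$\Phi_{i+1}(\tau)=\Phi_i(\tau)+\Phi_i(\tau-2\Lambda).$$

By induction, $\Phi_i(\tau)=\sum_{j<2^i}\Phi_0(\tau-\tau_j)$, where $\tau_0=0$, $\tau_{j+1}-\tau_j\ge2M$, and the last $\tau_j$ is at most $3^iM-M$.

The function $\Phi_0$ needs two gates. We claim that each further level needs six more. On inputs $(0,\tau)$, form

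$$\alpha=\min\{\max\{\tau-\Lambda,0\},\Lambda\},\qquad\beta=\max\{\min\{\tau,\Lambda\},\tau-\Lambda\},$$

and feed these to a single copy of the circuit for $\Phi_i$. Its output $z$ equals $\Phi_i(\tau)$ for $\tau\le\Lambda$, and equals $\Lambda+\Phi_i(\tau-2\Lambda)$ for $\tau\ge2\Lambda$. In between, monotonicity gives $2^i\le z\le\Lambda$. Hence

$$\Phi_{i+1}(\tau)=\max\{\min\{z,2^i\},\ z-\Lambda+2^i\}.$$

So $\Phi=\Phi_q$ is computed with $6q+2$ gates.

*The concave function.* Replace addition of a constant $a$ by multiplication by $B^a$, replace each maximum by a sum, and keep the minima. On inputs $(u,1)$ with $u\ge0$, the new output $f(u)$ is concave, nondecreasing and piecewise linear. A sum of two nonnegative numbers is between one and two times their maximum. So for $u=B^{-\tau}$,

$$B^{\Phi(\tau)}\le f(u)/u\le2^{6q+2}B^{\Phi(\tau)}\le\tfrac12B^{\Phi(\tau)+1}.\tag{4.3}$$

Since $\Phi\le M$, the function $h(u)=u/4+f(u)/(2B^{M+1})$ vanishes at 0 and has slopes in $[1/4,1/2]$.

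Take $T=M-1$ and $u_j=B^{-\tau_j}$. We have $\Phi(\tau_j)=j$ and $\Phi(\tau_j+1)=j+1$. By (4.3), a supporting line of $f$ at $u_j$ has slope at most $f(u_j)/u_j\le B^{j+1}/2$. Its value at $u_j/B$ is at least $f(u_j/B)\ge B^ju_j$. Its intercept is therefore at least $u_j/2$.

Thus $a_j\ge u_j/(4B^{M+1})$, and

$$u_{j+1}\le B^{-2M}u_j\le B^{-M-2}u_j\le\kappa a_j/(2K).$$

Also $u_1\le1/B\le\kappa/K$ and $\eta\ge B^{-6^q-M-2}\ge\delta$. So (4.1) holds.

*The linear system.* Use the inputs $(u+r,1)$, and introduce one nonnegative variable for each gate. Bound it above by both arguments of a minimum, or by the sum. By monotonicity, the largest possible value of the last variable is $f(u+r)$. Use that variable in place of $f(u+r)$ in (4.2).

The resulting polyhedron is bounded and has at most $3(6q+2)+5$ inequalities. Lemmas 4.1 and 4.2 complete the proof. ∎

Without convexity, geometric increase cannot be improved by more than a constant factor.

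**Theorem 4.6.** With $w(y)=e^y-1$, every safe rule for smooth systems on $[0,1]$ needs more than $\lfloor L/\ln(8K)\rfloor$ solves, even if it uses weighted solves. Doubling $p$, starting from $K$, is safe for all systems and needs $O(L)$ solves.

*Proof.* Put $\gamma_j=(8K)^{-j}$ and $T=\lfloor L/\ln(8K)\rfloor$. For $i=1,2$, let $y^i$ have $i$-th entry $\delta$ and all other entries $-1$. Let $\mathbf 1$ be the vector of ones, and put $y^3=-\gamma_j\mathbf1$.

Choose smooth $\beta_1,\beta_2,\beta_3:[0,1]\to[0,1]$ with disjoint supports, each attaining the value 1. Let $S_j$ have $c=\mathbf1+\sum_i\beta_i\,(y^i-\mathbf1)$, and let $S_\infty$ omit the third term. Their margins are $\gamma_j$ and $-\delta$, and every answer is one of the $y^i$.

Let $p\le K/\gamma_{t-1}$ and $t\le j\le T$. Then $z=p\gamma_j\in(0,1/8]$. One of $\mu_1,\mu_2$ is at most $1/2$, so the better of $y^1,y^2$ has weighted objective value at most $(e^z+e^{-8z})/2$. The value at $y^3$ is $e^{-z}$. This is larger, because the convex function $e^{2z}+e^{-7z}$ equals 2 at 0 and is below 2 at $1/8$. So Lemma 4.1 applies.

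For the upper bound use Schnabel's tests. They continue only if $\max_iy_i>0$ and $\sum_ie^{py_i}\le m$. On a feasible system $\sum_ie^{py_i}\le me^{-p\varepsilon}$, and on an infeasible one $\sum_ie^{py_i}\ge e^{p|\varepsilon|}$. In both cases continuing implies $p|\varepsilon|\le\ln m\le K/2$, which gives safety and the count. ∎

**Remark 4.7.** It matters that safety refers only to feasible systems. If $p\le K/|\varepsilon|$ is demanded on infeasible systems too, ordinary solves require order $L$ steps even for linear constraints.

To see this, take $c=(3u/4-\delta,\,-5u/4-\delta)$, which is feasible on $[0,1/2]$. Put $u_j=(\kappa/(3K))^j$. While $u_j\ge3\delta$, the restriction to $[u_j,1/2]$ is infeasible with $|\varepsilon|\ge u_j/3$. The derivative estimate of Lemma 4.2 puts the minimizer in $[u_t,1/2]$ whenever $pu_t\le\kappa$. Lemma 4.1 now applies with the words feasible and infeasible exchanged.

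## 5. The effect of multipliers

Schnabel compares his algorithm with the method of multipliers. The exponential version of that method [15] uses weighted solves, so it is natural to ask how much these can save. In this section safety is defined as before, and the choice of $\mu$ is unrestricted.

**Theorem 5.1.** Let $2\ln m\le K\le L$. For convex systems, the optimal worst-case number of weighted solves among safe rules is

$$\Theta\big(\min\{\sqrt{mL},\ L/\ln L\}\big),$$

with absolute constants.

The upper bound follows from Theorem 3.1 and Lemma 5.2, and the lower bound is Lemma 5.3.

In the first lemma, each solve either reduces the bound on the margin greatly or helps to locate an optimal multiplier. These two outcomes resemble the serious and null steps of a bundle method. The multiplier is located by the center-of-gravity method. We use Grünbaum's theorem [9]: a hyperplane through the centroid of a convex body leaves at most $1-1/e$ of its volume on either side.

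**Lemma 5.2.** If $L\ge m$, some safe rule for convex systems uses at most $9\sqrt{mL}$ weighted solves.

*Proof.* Put $\rho=\sqrt{L/m}\ge1$ and $r=e^{-\rho}$. Begin with $P=\Delta$ and $\gamma=1$, and repeat the following steps.

1. Solve with $p=K/\gamma$ and $\mu$ the centroid of $P$. Apply the stopping tests of Algorithm 2.3.
2. If $g\le r\gamma$, set $\gamma:=\max\{g,\delta\}$.
3. Otherwise put $a_i=\lambda_i/\mu_i$ and *cut*: replace $P$ by $\{\nu\in P:\nu\cdot a\ge1\}$.

When $\gamma=\delta$, or when $\lceil5m\rho\rceil$ cuts have been made, finish with Algorithm 2.3 started from the current $\gamma$. The rule is safe, since $\gamma\ge\varepsilon$ throughout. Step 2 reduces $\gamma$ at most $\lceil L/\rho\rceil$ times.

Each cut passes through the centroid, since $\mu\cdot a=1$. The vector $a$ is not constant, because then $y$ would be constant and a stopping test would have applied. So $P$ keeps positive volume, $\mu$ stays positive, and Grünbaum's theorem applies.

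Let $\lambda^*$ minimize $G$ on $\Delta$. The vector $\ln a$ differs from $py$ by a multiple of $\mathbf1$, and $\lambda\cdot\ln a\ge0$. Therefore

$$\lambda^*\cdot a\ge1+\lambda^*\cdot\ln a\ge1+p(\lambda^*-\lambda)\cdot y\ge1+p(g-\varepsilon).$$

If $\varepsilon\le r\gamma/2$ at a cut, it follows that $\lambda^*\cdot a\ge1+r/2$. Since $a\ge0$ and $(1-r/3)(1+r/2)\ge1$, that cut keeps the whole simplex $(1-r/3)\lambda^*+(r/3)\Delta$.

This simplex has relative volume $(r/3)^{m-1}\ge e^{-2.1m\rho}$. After $\lceil5m\rho\rceil$ cuts, however, $P$ has relative volume at most $e^{-2.2m\rho}$. Hence the final phase begins with either $\gamma=\delta$ or $\varepsilon>r\gamma/2$.

By (3.1) and the doubling of $p$, the final phase takes at most $\rho/\ln2+2$ solves. The total is at most $6\sqrt{mL}+\rho/\ln2+4\le9\sqrt{mL}$. ∎

The lower bound adapts the nested-box adversary of Nemirovsky and Yudin [10]. Here the rule does not choose the multiplier $\lambda$ directly. Safety lets the adversary add a piece so small that it barely moves $\lambda$.

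**Lemma 5.3.** If $K\le L$, every safe rule for linear systems of unrestricted size needs at least $\frac1{24}\min\{\sqrt{mL},L/\ln L\}$ weighted solves.

*Proof.* Let $d=\min\{m-1,\lfloor L\rfloor\}$, and define $\gamma_0=1$ and

$$\omega_t=\frac{4^{-\lfloor(t-1)/d\rfloor}}d,\qquad b_t=\frac{\gamma_{t-1}\omega_t^2}{32K},\qquad\gamma_t=\frac{b_t\omega_t}8.$$

We construct vectors $v_t\in R^m$ with $\|v_t\|_\infty\le2b_t\le\gamma_{t-1}$. Let $Z_t(z)$ be a linear system on a simplex whose set of constraint vectors is $\operatorname{conv}\{z\mathbf1,v_1,\dots,v_t\}$. We also maintain a box for the first $d$ coordinates of a multiplier, initially $[0,1/d]^d$. Each point of the box extends to a point of $\Delta$.

We arrange that after $t$ solves:

- **(i)** the answers given are correct for $Z_t(z)$ whenever $|z|\le\gamma_t$;
- **(ii)** $Z_t(\gamma_t)$ has margin $-\gamma_t$.

Both hold for $t=0$. The system $Z_t(-\gamma_t)$ has margin at least $\gamma_t$. So, while $\gamma_t\ge\delta$, the rule cannot stop and its next $p$ is at most $K/\gamma_t$.

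*Construction of step $t$.* Let $(p,\mu)$ be the request, and write $\omega=\omega_t$ and $b=b_t$. Let $y^0$ and $\lambda^0$ be the answer and multiplier for this request on $Z_{t-1}(0)$.

Choose a longest side of the box, in coordinate $i$. It has length $\omega$; call its midpoint $\xi$. Choose $\sigma=\pm1$ with $\sigma(\lambda_i^0-\xi)\ge0$, and define $v_t$ by

$$-\nu\cdot v_t=b\,[\sigma(\nu_i-\xi)+\omega/4]\qquad(\nu\in\Delta).\tag{5.1}$$

Then $\|v_t\|_\infty\le2b$. Shrink the chosen side to the quarter on which (5.1) is nonpositive. Return the answer $y_t$ for $Z_t(0)$, and let $\lambda_t$ and $g_t$ be the associated quantities.

Optimality gives $\lambda_t\cdot(y_t-y^0)\le0$. We also have $\lambda^0\cdot y^0\le0$ and $\lambda^0\cdot y_t\ge\min\{\lambda^0\cdot y^0,-2b\}$, so $\lambda^0\cdot(y^0-y_t)\le2b$. Pinsker's inequality, applied in both directions, gives

$$\|\lambda_t-\lambda^0\|_1^2\le(\lambda_t-\lambda^0)\cdot(\ln\lambda_t-\ln\lambda^0)=p(\lambda_t-\lambda^0)\cdot(y_t-y^0)\le2pb\le\frac{\omega^2}{16}.$$

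Thus $|\lambda_{t,i}-\lambda^0_i|\le\omega/8$, and

$$g_t\ge-\lambda_t\cdot v_t\ge b\omega/8=\gamma_t.$$

Since $g_t>0$, the origin is not on the face that minimizes $\lambda_t\cdot y$. Hence $y_t\in\operatorname{conv}\{v_1,\dots,v_t\}$.

*Proof of (i).* Let $s\le t$. The answer $y_s$ is a constraint vector of $Z_t(z)$. It is optimal for request $s$ if every generator $v$ satisfies $\lambda_s\cdot v\ge-g_s$. This holds for $v_1,\dots,v_s$ by construction. The other generators have maximum norm at most $\gamma_s\le g_s$.

*Proof of (ii).* Let $\nu\in\Delta$ extend the center of the current box. Every side has length at least $\omega_t/4$, so (5.1) gives $\nu\cdot v_s\ge b_s\omega_t/8\ge\gamma_t$ for all $s\le t$. Every constraint vector of $Z_t(\gamma_t)$ therefore has an entry at least $\gamma_t$, and $\gamma_t\mathbf1$ attains this bound.

*The count.* More than $T$ solves are needed whenever $\gamma_T\ge\delta$. Since $K,d\le L$ and $L\ge2$,

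$$\ln(1/\gamma_T)\le T\ln(256Kd^3)+\frac{3T^2\ln2}d\le12\,T\ln L+\frac{2.1\,T^2}d.$$

This is at most $L$ for $T=\lfloor\min\{L/(24\ln L),\sqrt{dL/5}\}\rfloor$. Since $d\ge\frac12\min\{m,L\}$, the lemma follows. ∎

## 6. Summary and directions for further work

We have determined the number of minimizations needed by safe rules for Schnabel's algorithm with the exponential weighting function. Geometric increase of $p$ has the optimal order for nonconvex constraints. For convex constraints, the update $p_+=K/\max\{g,\delta\}$ is asymptotically optimal, including the leading constant. The same update has the optimal orders $\ln\ln(1/\delta)$ and $\log^*(1/\delta)$ on convex polynomial and linear systems of fixed size. For general convex systems with $K\le L$, multipliers improve the order exactly when $m=o(L/\ln^2L)$.

These results count exact minimizations. They do not measure the work within each one, or the cost of the centroids in Lemma 5.2, and we have made no computational tests. It would be useful to know how accurately the subproblems must be solved to keep the bounds of Section 3. Two other questions remain open: the true growth of the constant in Theorem 3.3, and the optimal number of weighted solves when $p\le K/|\varepsilon|$ is required on infeasible systems as well.
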